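# Asymptotically Optimal Fixed-Rate Scalar Quantization with Many Descriptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the least central distortion of fixed-rate $K$-description scalar quantizers under mean squared error. First the rate and then $K$ tend to infinity, with the normalized side distortion fixed at any value above its minimum. The result is exact up to a factor $1+o(1)$ and is expressed through the Dedekind eta function. It holds for every bounded, almost everywhere continuous source density with a finite moment of order greater than two. No structure is imposed on cells, codebooks or decoders. The optimum is attained by staggered lattices with unequal central cells. For a uniform source in the same limit, the $A_{K-1}$-based index assignment of Zhang, Klejsa and Kleijn exceeds the optimal central distortion by exactly the factor $\pi e/6$. For that source, staggering is also shown to be necessary: sharing one side codebook among the descriptions costs a factor exponential in $K$.

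## I. Introduction

A receiver in a packet network often has to reconstruct a signal from whichever packets arrive in time. Multiple-description coding (MDC) prepares for this by encoding the source into $K$ descriptions. A single description gives a coarse reconstruction, whose error is the side distortion. All of them together give a fine one, whose error is the central distortion. The basic design question is how small the central distortion can be at a given rate and side distortion.

Multiple description scalar quantizers were introduced by Vaishampayan [1] and analyzed at high rate in [2]. Lattice constructions followed for two descriptions [3] and for $K$ descriptions [4], [5]. Zhang, Klejsa and Kleijn [6] staggered $K$ uniform side quantizers and derived the index assignment from a translated $A_{K-1}$ lattice. They proved that this assignment is optimal once their codebooks and decoders are fixed. This leaves open whether the codebooks themselves are right. Tian and Hemami [7] had already shown, for two descriptions, that unequal central cells can improve on equal ones.

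Much less is known about lower bounds. Optimality results for scalar quantizers concern restricted problems, such as the spread of an index assignment [8] or quantizers with convex cells [9]. The information-theoretic bounds of Ozarow [10] and of Wang and Viswanath [11], evaluated at high rate in [12], also cover vector quantizers. They therefore do not capture the loss of scalar quantization, which is incurred in every description. To our knowledge, no converse has been available that asymptotically matches a scalar construction across the range of redundancies.

This paper provides such a converse, and the matching construction, for many descriptions. Let $d>1/12$ be the side distortion, normalized so that the best single-description quantizer has distortion $1/12$. We prove that the least normalized central distortion of fixed-rate quantizers at high rate is
$$
\Big(\frac{\pi b\,\psi''(b)}{e^{3}}+o(1)\Big)e^{-2K(\psi(b)+bd)},\qquad K\to\infty .
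$$
Here $\psi(b)=\pi^2/(12b)+\log\eta(\mathrm ib/\pi)$, $\eta$ is the Dedekind eta function, and $b$ solves $\psi'(b)=-d$. The sources covered are those of Proposition II.1, which include the uniform and the Gaussian source.

The eta function enters the construction through the theta series of the translated $A_{K-1}$ lattice. This series was left undetermined for $K\ge5$ in [6]. It turns out to be the known generating function of $K$-core partitions [13].

The converse attaches a sum of Gaussians to each side codebook. Adding an auxiliary noise, as in [10], reduces the exponent to an extremal problem for these sums. We solve that problem by the zero-counting method developed for optimal quadrature [14]–[16], and obtain a stability estimate with the linear programming method of Cohn and Kumar [17]. From this we deduce that the side codebooks of a good quantizer are locally uniform and evenly staggered. That structure permits a local limit argument, which gives the exact constant.

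## II. Preliminaries

A *$K$-description scalar quantizer with $n$ levels* consists of $K\ge2$ measurable encoders $\mathbb R\to\{1,\dots,n\}$, a side decoder for each index, and a central decoder that sees all $K$ indices. The rate per description is $\log n$, and logarithms are natural. Let $y_i(x)$ be the output of side decoder $i$ for the input $x$. For a source $X$, the side distortion is
$$
D_s=\frac1K\sum_{i=0}^{K-1}E\,(X-y_i(X))^2 .
$$
The central distortion $D_c$ is the mean squared error of the central decoder.

We call an $n$-level quantizer *normalized* if its source is uniform on $[0,n)$. Let $\mathcal R_K$ be the closure of the set of pairs $(d_s,d_c)$ such that some normalized quantizer, with any $n$, has $D_s\le d_s$ and $D_c\le d_c$. Define
$$
D_K^*(d)=\min\{d_c:(d,d_c)\in\mathcal R_K\},\qquad d\ge 1/12 .
$$
This function describes the high-rate trade-off for general sources.

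**Proposition II.1.** *Let $X$ have a bounded, almost everywhere continuous density $p$ and a finite moment of some order greater than two. Put $\|p\|=(\int p^{1/3})^3$ and fix $K$.*

*(a) Along any sequence of quantizers with $n\to\infty$, every finite limit point of $n^2(D_s,D_c)/\|p\|$ lies in $\mathcal R_K$.*

*(b) For every $(d_s,d_c)\in\mathcal R_K$ there are $n$-level quantizers with $\limsup_n n^2D_c/\|p\|\le d_c$ and $\limsup_n n^2E(X-y_i(X))^2/\|p\|\le d_s$ for each $i$.*

The proof is given in Appendix A. From now on the source is uniform.

We write $\langle\cdot\rangle$ for the mean of a periodic function. For $\operatorname{Re}s>0$ and $q=e^{-\pi^2/s}$, Poisson summation and the Jacobi triple product give
$$
\theta_s(x):=\sum_{k\in\mathbb Z}e^{-s(x-k)^2}
=\sqrt{\frac\pi s}\prod_{j\ge1}(1-q^{2j})(1+q^{2j-1}e^{2\pi \mathrm ix})(1+q^{2j-1}e^{-2\pi \mathrm ix}). \tag{1}
$$
Define the analytic function
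$$
\psi(s)=\frac12\log\frac\pi s+\sum_{j\ge1}\log(1-e^{-2\pi^2j/s})
=\frac{\pi^2}{12s}-\frac s{12}+\sum_{j\ge1}\log(1-e^{-2sj}). \tag{2}
$$
The second equality is the modular transformation of $\eta$. By (1), $\operatorname{Re}\psi(s)=\langle\log|\theta_s|\rangle$.

For real $b>0$, draw an integer $k$ with probability proportional to $e^{-b(x-k)^2}$. Then $\psi''(b)$ is the variance of $(x-k)^2$, averaged over $x$, and is positive. By (2), $-\psi'$ therefore decreases from $\infty$ to $1/12$. For $d>1/12$ we define $b$, $\rho$ and $V$ by
$$
\psi'(b)=-d,\qquad \rho=\psi(b)+bd,\qquad V=\psi''(b). \tag{3}
$$

**Theorem II.2.** *For every fixed $d>1/12$, as $K\to\infty$,*
$$
D_K^*(d)=\Big(\frac{\pi bV}{e^3}+o(1)\Big)e^{-2K\rho}.
$$

Section III proves the upper bound and Section IV the lower bound. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $b$.

## III. Index Assignment

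We first arrange the quantizers. We then count the available $K$-tuples and choose the widths of the central cells.

### A. Setup of Central and Side Quantizers

We use the staggered side codebooks of [6], scaled to unit step:
$$
\mathcal A_i=\mathbb Z+\frac{2i-K+1}{2K},\qquad i=0,\dots,K-1 .
$$
A tuple $t=(y_0,\dots,y_{K-1})\in\prod_i\mathcal A_i$ has a centroid $\bar y\in\frac1K\mathbb Z$ and a sum of squared distances (SSD) $S=\sum_i(y_i-\bar y)^2$. For every $x$,
$$
\sum_i(x-y_i)^2=K(x-\bar y)^2+S. \tag{4}
$$
Shifting the components cyclically and adding $1/K$ to each is a bijection of the tuples. It preserves $S$ and moves the centroid by $1/K$. Hence every centroid carries the same list $S_1\le S_2\le\cdots$ of SSD values.

Let $(\ell_m)$ be a probability vector with finite support. Around each centroid, take the interval of length $1/K$ centered there and divide it into central cells of lengths $\ell_m/K$. Label the $m$th cell with the $m$th tuple of that centroid. The central decoder outputs the midpoint of the cell. By (4), the distortions per unit length are
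$$
D_s=\frac1{12K^2}+\frac1K\sum_m\ell_mS_m,\qquad D_c=\frac1{12K^2}\sum_m\ell_m^3. \tag{5}
$$
On an interval of length $L$, each description uses $L+O(1)$ levels. Letting $L\to\infty$ shows that the pair (5) lies in $\mathcal R_K$.

The $A_{K-1}$-based index assignment of [6] is the case $\ell_1=\dots=\ell_M=1/M$. Let $D_K^A(d)$ be its central distortion for the largest $M$ that gives $D_s\le d$ in (5).

### B. Distribution of the SSD Costs

The following identity is equivalent to the generating function of $K$-cores [13]. We include a short proof.

**Proposition III.1.** *For $\operatorname{Re}s>0$, $\ \sum_me^{-sS_m}=\exp\big(K\psi(s)-\psi(s/K)\big)$.*

*Proof.* By (4),
$$
\prod_i\theta_s\Big(x-\frac{2i-K+1}{2K}\Big)=\theta_{s/K}(Kx)\sum_me^{-sS_m}.
$$
For real $s$, take logarithms and average over $x$. Analytic continuation gives the general case. ∎

Fix $d>1/12$ and put $u_m=b(S_m-Kd)$. Finer asymptotics for $K$-cores are known [18], but the next statement is all we need.

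**Proposition III.2.** *Let $N_K$ be the measure that gives mass $\pi\sqrt{2bV}\,Ke^{-K\rho}$ to each $u_m$. Then $N_K$ converges vaguely to $e^u\,du$. Moreover, $N_K([u,u+1])\le Ce^u$ for all $u$ and $K$.*

*Proof.* Let $P_K$ be the probability measure with masses proportional to $e^{-u_m}$. By (2), $\psi(s/K)=\frac12\log(\pi K/s)+o(1)$, locally uniformly in $s$. Proposition III.1 then gives $\sum_me^{-u_m}\sim\sqrt{b/(\pi K)}\,e^{K\rho}$, so
$$
N_K(du)=(1+o(1))\sqrt{2\pi Kb^2V}\,e^uP_K(du).
$$
It also shows that, locally uniformly in $\tau$, the characteristic function of $P_K$ is
$$
(1+o(1))\sqrt{1-\mathrm i\tau}\,\exp\big(K[\psi(b-\mathrm ib\tau)-\psi(b)-\mathrm ib\tau d]\big).
$$
The bracket equals $-b^2V\tau^2/2+O(|\tau|^3)$ near zero. Its real part is negative for $\tau\ne0$, because $|\theta_{b-\mathrm ib\tau}|<\theta_b$ almost everywhere.

Let $h$ be continuous and integrable, with a compactly supported Fourier transform. Fourier inversion and dominated convergence give $\sqrt{2\pi Kb^2V}\int h\,dP_K\to\int h$. They also bound the left side uniformly over $K$ and over the translates of $h$. Taking a Fejér kernel for $h$ proves the bound on unit intervals. The indicator of any bounded interval lies between two such functions with arbitrarily close integrals, which proves the convergence. ∎

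### C. Construction of the Central Cells

The use of unequal central cells follows the idea of [7].

**Theorem III.3.** *For fixed $d>1/12$, as $K\to\infty$,*
$$
D_K^*(d)\le\Big(\frac{\pi bV}{e^3}+o(1)\Big)e^{-2K\rho},\qquad
D_K^A(d)=\Big(\frac{\pi^2bV}{6e^2}+o(1)\Big)e^{-2K\rho}.
$$

*Proof.* Fix $r\in\mathbb R$ and $a\in\{0,\frac12\}$. Take $\ell_m$ proportional to $(r-u_m)^a$ for $u_m<r$, and zero otherwise. We have $\int_{-\infty}^r(r-u)^je^u\,du=e^r\Gamma(j+1)$. Hence (5) and Proposition III.2 give
$$
bK(D_s-d)\to r-a-1,\qquad
e^{2K\rho}D_c\to\frac{\pi^2bV}{6}\,\frac{\Gamma(3a+1)}{\Gamma(a+1)^3}\,e^{-2r}. \tag{6}
$$
For $a=\frac12$ the ratio of gamma functions is $6/\pi$. Letting $r\uparrow\frac32$ proves the first claim.

For $a=0$ the scheme is that of [6], whose side distortion is nondecreasing in $M$. For large $K$, it satisfies $D_s\le d$ if $r<1$ and violates this if $r>1$. Letting $r\to1$ from both sides proves the second claim. ∎

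## IV. Optimality Among All Scalar Quantizers

We first study a single side codebook and derive a bound valid for every $K$. We then show that staggering is necessary and use this to obtain the exact constant.

### A. Properties of a Side Codebook

A *periodic codebook* is an $n$-periodic multiset $\mathcal A\subset\mathbb R$ with $n$ points per period. Denote its consecutive gaps by $g_1,\dots,g_n\ge0$, and put
$$
f_b(x)=\sum_{y\in\mathcal A}e^{-b(x-y)^2}.
$$

**Proposition IV.1.** *For every periodic codebook, every $b>0$ and every convex $\Phi:(0,\infty)\to\mathbb R$, we have $\langle\Phi(f_b)\rangle\ge\langle\Phi(\theta_b)\rangle$.*

This is a form of the classical optimality of the rectangle rule for variation diminishing kernels [14]–[16]. Appendix B proves it in the form stated.

Taking $\Phi=-\log$ shows that the *deficit*
$$
\delta=\psi(b)-\langle\log f_b\rangle
$$
is nonnegative. A small deficit forces regularity, uniformly in $n$. Put $A_-=\frac12\min\theta_b$ and $A_+=2\max\theta_b$.

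**Proposition IV.2.** *Every periodic codebook satisfies*
$$
\big\langle(1+f_b+|\log f_b|)\,\mathbf 1\{f_b\notin[A_-,A_+]\}\big\rangle\le C\delta, \tag{7}
$$
$$
\frac1n\sum_j|g_j-1|\le C\sqrt\delta. \tag{8}
$$

The proof is given in Appendix C.

### B. A Lower Bound for Every Number of Descriptions

Consider any normalized quantizer. Extend the $n$ outputs of side decoder $i$ with period $n$, keeping points with different indices distinct even if they coincide. This gives a periodic codebook, again denoted $\mathcal A_i$, with function $f_{i,b}$ and deficit $\delta_i$.

The encoders assign a tuple $t(x)\in\prod_i\mathcal A_i$ to each $x\in[0,n)$. Let $w_t$ be the Lebesgue measure of the cell $\{x:t(x)=t\}$. Write $\mathcal T=\{t:w_t>0\}$ and $w=w_{t(X)}$. Among sets of given measure, an interval has the least second moment, so
$$
12D_c\ge\frac1n\sum_{t\in\mathcal T}w_t^3=E\,w^2. \tag{9}
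$$

For each $x\in\mathbb R$, define a product distribution on all tuples by
$$
Q_b(t|x)=\prod_i\frac{e^{-b(x-y_i)^2}}{f_{i,b}(x)},\qquad s_t(x)=\log Q_b(t|x).
$$
Let $Y_0,\dots,Y_{K-1}$ be its independent components. Since $(\log f_{i,b})''=-2b+4b^2\operatorname{Var}(Y_i|x)$, we have
$$
-s_t''(x)=I(x):=4b^2\sum_i\operatorname{Var}(Y_i|x),\qquad \langle I\rangle=2bK. \tag{10}
$$
Under $Q_b(\cdot|x)$, the derivative $s_t'(x)$ has mean zero and variance $I(x)$.

No two tuples in $\mathcal T$ differ by a common translation in $n\mathbb Z$. Consequently,
$$
\sum_{t\in\mathcal T}\int_{\mathbb R}\phi(t,x)\,dx\le\int_0^n\sum_{\text{all }t}\phi(t,x)\,dx \tag{11}
$$
for every $\phi\ge0$ that is invariant under translating $t$ and $x$ together by $n$.

**Theorem IV.3.** *For every $K$ and every $b>0$, every normalized quantizer satisfies*
$$
D_c\ge\frac{\pi}{12bK}\exp\Big(-2K(\psi(b)+bD_s)+2\sum_i\delta_i\Big). \tag{12}
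$$
*In particular, for $d>1/12$ and $b,\rho$ as in (3), $D_K^*(d)\ge\frac{\pi}{12bK}e^{-2K\rho}$.*

*Proof.* Put $q_t=\int_{\mathbb R}Q_b(t|z)\,dz$. By (11), $\sum_{\mathcal T}q_t\le n$, so $E[q_{t(X)}/w]\le1$. Jensen's inequality gives $E\log w\ge E\log q_{t(X)}$.

Let $W$ be a centered Gaussian variable of variance $1/(2bK)$, independent of $X$. Write $q_t$ as an expectation over $z=x+W$ and apply Jensen's inequality again. For every $x$, this gives
$$
\log q_t\ge E\,s_t(x+W)+\frac12\log\frac{\pi e}{bK}.
$$
Since $X+W$ is uniform modulo $n$,
$$
E\,s_{t(X)}(X+W)=-bKD_s-\frac12-K\psi(b)+\sum_i\delta_i .
$$
Combine these relations with (9) and $Ew^2\ge e^{2E\log w}$. ∎

### C. Necessity of Staggering

From here on, $d>1/12$ is fixed and $b$ is given by (3). Let $\sigma_i\in\mathbb R/\mathbb Z$ be the distance from $X$ to the next point of $\mathcal A_i$ on its right, reduced modulo one. Let $\mu_K$ be the empirical distribution of the offsets $\sigma_0,\dots,\sigma_{K-1}$. It is random through $X$.

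**Theorem IV.4.** *Consider normalized quantizers along any sequence $K\to\infty$, with arbitrary numbers of levels. Suppose that $D_s\le d+o(1)$ and $D_c\le e^{-2K\rho+o(K)}$. Then:*

*(a) the average of $|g-1|$ over all gaps $g$ of all $K$ side codebooks tends to zero;*

*(b) $\mu_K$ converges weakly, in probability, to the uniform distribution on $\mathbb R/\mathbb Z$.*

*Proof.* By (12), $\bar\delta=\frac1K\sum_i\delta_i\to0$. Part (a) follows from (8). We prove (b) in three steps.

*Step 1: local structure.* Choose a description $J$ uniformly and independently of $X$. List $\mathcal A_J-X$ as $\cdots\le z_{-1}<0\le z_0\le z_1\le\cdots$. A gap of length $g$ contains $X$ with probability $g/n\le(1+|g-1|)/n$. Hence (a) implies that $z_j-z_0\to j$ in probability for each $j$.

For $\beta>0$ and $u\in\mathbb R$,
$$
E\sum_{|z_j|>R}e^{-\beta(z_j-u)^2}=\int_{|z|>R}e^{-\beta(z-u)^2}dz,
$$
so distant points are uniformly negligible. It follows that
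$$
f_{J,\beta}(X+u)-\theta_\beta(u-\sigma_J)\to0\quad\text{in probability}.
$$
For $\beta\le b$, the variables $\log f_{J,\beta}(X+u)$ are uniformly integrable. For the positive parts this follows from $\langle f_{i,\beta}\rangle=\sqrt{\pi/\beta}$. For the negative parts it follows from $f_{i,\beta}\ge f_{i,b}$, (7) and $\bar\delta\to0$. With $L_\beta=\frac1K\sum_i\log f_{i,\beta}$, we obtain
$$
L_\beta(X+u)-\int\log\theta_\beta(u-\sigma)\,\mu_K(d\sigma)\to0\quad\text{in }L^1. \tag{13}
$$

*Step 2: a constraint at each location.* The function $Q_\beta(t|\cdot)$ vanishes at infinity, so its maximum is at most half its total variation. Apply (11), the Cauchy–Schwarz inequality, and (10) with $\beta$ in place of $b$. This gives
$$
\sum_{t\in\mathcal T}\max_xQ_\beta(t|x)\le\frac n2\sqrt{2\beta K}.
$$
Thus $E[Q_\beta(t(X)|X)/w]\le\sqrt{\beta K}$. By Markov's inequality and (9), with probability tending to one,
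$$
Q_\beta(t(X)|X)\le Kw\le K^2\sqrt{12D_c}.
$$
On this event $U_\beta:=-\frac1K\log Q_\beta(t(X)|X)\ge\rho-o(1)$.

We also have $U_b\ge0$ and $EU_b\le\psi(b)+bD_s\le\rho+o(1)$. Therefore $U_b\to\rho$ in probability. The squared errors cancel in $bU_\beta-\beta U_b$. So for $\beta<b$ and $\varepsilon>0$, with probability tending to one,
$$
bL_\beta(X)-\beta L_b(X)=bU_\beta-\beta U_b\ge(b-\beta)\rho-\varepsilon. \tag{14}
$$
By periodicity, the same bound holds for $bL_\beta(X+u)-\beta L_b(X+u)$.

*Step 3: equidistribution.* By compactness, every subsequence of $\mu_K$ has a further subsequence that converges in law to a random measure $\mu$. Use (13) and (14) for rational $u$ and rational $\beta<b$. Divide by $b-\beta$ and let $\beta\uparrow b$. Almost surely,
$$
H*\mu\ge\rho\ \text{ everywhere},\qquad H:=\log\theta_b-b\,\partial_b\log\theta_b .
$$
But $\langle H\rangle=\psi(b)-b\psi'(b)=\rho$. Hence $H*\mu$ is constant.

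By (1), the $m$th Fourier coefficient of $H$ is
$$
\frac{(-1)^{m-1}(1-v\coth v)}{2m\sinh v},\qquad v=\frac{\pi^2m}{b},\quad m\ge1 .
$$
None of these coefficients vanishes, so $\mu$ is uniform. ∎

### D. The Sharp Lower Bound

The bound of Theorem IV.3 is too small by a factor of order $K$. To recover this factor, we use the fact that $s_t(x)$ is spread over a range of order $\sqrt K$ under $Q_b(\cdot|x)$. Theorem IV.4 makes this precise.

**Proposition IV.5.** *Consider normalized quantizers with $K\to\infty$, $D_s\le d+K^{-2}$ and $D_c=O(e^{-2K\rho})$. Then $\langle|I-2bK|\rangle=o(K)$. Moreover, there are numbers $\omega_K\le(1+o(1))(2\pi Kb^2V)^{-1/2}$ such that*
$$
\Big\langle\sum_{\text{all }t}(s_t+j)_+\Big\rangle\le\omega_Ke^{j}\qquad\text{for all }j\in\mathbb R. \tag{15}
$$

The proof is given in Appendix D.

*Proof of Theorem II.2.* Only the lower bound remains. For each $K$, choose a normalized quantizer with $D_s\le d+K^{-2}$ and $D_c\le(1+1/K)D_K^*(d)$. By Theorem III.3, Proposition IV.5 applies. Let
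$$
I^*(x)=\sup_{r>0}\frac1{2r}\int_{x-r}^{x+r}I .
$$

Consider a set $B\subset[0,n)$ of measure $pn>0$ on which $I^*\le2\nu$. For $x\in B$, (10) gives
$$
s_t(x+u)+s_t(x-u)-2s_t(x)=-\int_0^{|u|}\int_{x-r}^{x+r}I(z)\,dz\,dr\ge-2\nu u^2 .
$$
By convexity of the positive part,
$$
\int_{\mathbb R}(s_t+j)_+\ge\int_{\mathbb R}(s_t(x)+j-\nu u^2)_+\,du=\frac4{3\sqrt\nu}(s_t(x)+j)_+^{3/2}.
$$
Put $s_t^*=\sup_Bs_t$. Summing over $\mathcal T$ and using (11) and (15), we obtain
$$
\sum_{t\in\mathcal T}(s_t^*+j)_+^{3/2}\le\tfrac34\sqrt\nu\,n\,\omega_Ke^j. \tag{16}
$$

Let $v_t$ be the measure of the part of cell $t$ that lies in $B$. Put $\bar s=E[s_{t(X)}(X)\mid X\in B]$ and choose $j=\frac32-\bar s$. Hölder's inequality gives
$$
\tfrac32pn\le\sum_{t\in\mathcal T}v_t(s_t^*+j)_+\le\Big(\sum_{t\in\mathcal T}v_t^3\Big)^{1/3}\Big(\sum_{t\in\mathcal T}(s_t^*+j)_+^{3/2}\Big)^{2/3}.
$$
Together with (16), this yields
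$$
\frac1{12n}\sum_{t\in\mathcal T}v_t^3\ge\frac{p^3e^{2\bar s-3}}{2\nu\,\omega_K^2}. \tag{17}
$$

Now fix $\varepsilon>0$ and set $\nu_k=2^k(1+\varepsilon)bK$. Partition $[0,n)$ into $B_0=\{I^*\le2\nu_0\}$ and $B_k=\{2\nu_{k-1}<I^*\le2\nu_k\}$ for $k\ge1$. Let $p_k=P(X\in B_k)$. Apply the Hardy–Littlewood maximal inequality to $|I-2bK|$. It gives $p_k\le o(1)\,2^{-k}$, uniformly in $k\ge1$. Hence $\sum_kp_k\log(2^{-k}p_k^2)\to0$.

The cube of a sum of nonnegative terms is at least the sum of their cubes. By (9), we may therefore add (17) over the sets $B_k$. Jensen's inequality with the weights $p_k$ then gives
$$
D_c\ge\frac{\exp\big(2E\,s_{t(X)}(X)-3+\sum_kp_k\log(2^{-k}p_k^2)\big)}{2(1+\varepsilon)bK\,\omega_K^2}.
$$
By Proposition IV.1, $E\,s_{t(X)}(X)\ge-K(\psi(b)+bD_s)\ge-K\rho-b/K$. Inserting the bound on $\omega_K$, we find
$$
D_c\ge\frac{1-o(1)}{1+\varepsilon}\,\frac{\pi bV}{e^3}\,e^{-2K\rho}.
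$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## V. Evaluation

In this section the source is uniform and the distortions are normalized.

### A. Performance of the $A_{K-1}$-Based Index Assignment

Theorems II.2 and III.3 give, for every fixed $d>1/12$,
$$
\lim_{K\to\infty}\frac{D_K^A(d)}{D_K^*(d)}=\frac{\pi e}{6}.
$$
In this limit the scheme of [6] is $1.53$ dB from the best fixed-rate scalar quantizer in central distortion, whatever the redundancy. Changing the widths and the number of its central cells removes the whole gap.

### B. The Staggered Gain

Suppose that all side decoders use the same multiset of reconstruction points, and that $D_s\le d$ for a fixed $d>1/12$. Then there is $c>0$ such that
$$
D_c\ge e^{cK}D_K^*(d)\qquad\text{for all large }K .
$$
Otherwise a subsequence would satisfy the hypotheses of Theorem IV.4, although each $\mu_K$ is a point mass. For fixed $K$, it was observed in [6] that the staggered gain disappears with the redundancy. For fixed $d$, the gain in decibels grows at least linearly in $K$.

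### C. High and Low Redundancy

By (2),
$$
\rho\sim\frac\pi6\sqrt{12d-1}\quad\text{as }d\downarrow\tfrac1{12},\qquad
\rho-\tfrac12\log(2\pi ed)\to0\quad\text{as }d\to\infty .
$$
The distortion product of [12], scaled by the entropy power of the uniform source, corresponds to the exponent $\frac12\log(2\pi ed)$ in place of $\rho$. The difference $\frac12\log(2\pi ed)-\rho$ is the scalar loss per description relative to that benchmark. It is positive for every $d$, because $\rho=\min_{\beta>0}(\psi(\beta)+\beta d)$ and $\psi(\beta)<\frac12\log(\pi/\beta)$. It tends to the familiar $0.254$ bit as $d\downarrow1/12$, and to zero as $d\to\infty$.

### D. Decoding from Several Descriptions

Suppose that $\kappa<K$ descriptions are decoded by averaging, as in [4]–[6]. Put $a_\kappa=(K-\kappa)/(\kappa(K-1))$. By the decomposition in [5], the distortion averaged over all sets of $\kappa$ descriptions is
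$$
D_{(K,\kappa)}=a_\kappa D_s+(1-a_\kappa)E(X-\bar y)^2 .
$$
So the constraint $D_{(K,\kappa)}\le a_\kappa d$ implies $D_s\le d$.

The quantizers of Section III have $E(X-\bar y)^2=1/(12K^2)$. By (6), for $r<a+1$ they satisfy $D_s\le d$ with slack of order $1/K$. They therefore meet the stronger constraint for large $K$ whenever $\kappa=o(K)$. Thus Theorem II.2 also gives the least central distortion under this constraint, for every $\kappa=o(K)$.

## VI. Conclusion

We have found the asymptotically exact high-rate trade-off between side and central distortion for fixed-rate scalar quantizers with many descriptions. For a uniform source, locally uniform and evenly staggered side codebooks are necessary to reach even the optimal exponent. The $A_{K-1}$ lattice supplies the right tuples, and a square-root profile of central cell widths supplies the right constant.

Two questions are not settled here. For a fixed small $K$, Theorem IV.3 gives a lower bound but not the exact optimum. Also, our converse measures rate by the number of levels, and we have not extended it to entropy-constrained quantizers.

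## Appendix A: Proof of Proposition II.1

Placing copies of normalized quantizers side by side, with disjoint indices, shows that $\mathcal R_K$ is convex.

Next, take a quantizer for a uniform source on an interval of length $L$. Let its descriptions have possibly different numbers of levels, with mean $m$. Place $K$ copies side by side, rotating the descriptions cyclically from one copy to the next. The result has $Km$ levels in each description and equal side distortions. After rescaling, we obtain
$$
(m/L)^2(D_s,D_c)\in\mathcal R_K. \tag{18}
$$
The moment condition and Hölder's inequality give $\|p\|<\infty$. Also, $p^{1/3}$ is Riemann integrable on bounded intervals.

*(a)* Pass to a subsequence that converges to the limit point, and fix $\varepsilon>0$. Choose finitely many disjoint compact intervals $J_k$, with $p\ge p_k>0$ on $J_k$, such that
$$
\sum_kp_k^{1/3}|J_k|\ge(1-\varepsilon)\|p\|^{1/3}.
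$$
Choose $\xi>0$ so that their closed $\xi$-neighborhoods are disjoint.

The inputs in $J_k$ for which some side error exceeds $\xi$ have measure $O(n^{-2})$. Re-encode them with a uniform quantizer on $J_k$, using $\lceil\sqrt n\rceil$ new indices repeated in every description. This adds $O(n^{-3})$ to each distortion.

Each old index is now used on at most one $J_k$. The mean numbers $m_k$ of levels used on $J_k$ therefore satisfy $\sum_km_k\le n+O(\sqrt n)$. By (18), there are points $r_k\in\mathcal R_K$ such that, componentwise,
$$
(D_s,D_c)+O(n^{-3})\ge\sum_ka_kr_k,\qquad a_k=\frac{p_k|J_k|^3}{m_k^2}.
$$
Hölder's inequality gives $\sum_ka_k\ge((1-\varepsilon)^3-o(1))\|p\|/n^2$. The set $\mathcal R_K$ is closed and convex, and is preserved when coordinates increase. Letting $n\to\infty$ and then $\varepsilon\to0$ proves (a).

*(b)* Fix a normalized quantizer with equal side distortions, $D_s\le d_s+\varepsilon$ and $D_c\le d_c+\varepsilon$. Partition $[-T,T]$ into intervals $J_k$, with $p\le p_k$ on $J_k$ and $p_k>0$, such that
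$$
\sum_kp_k^{1/3}|J_k|\le(1+\varepsilon)\|p\|^{1/3}.
$$
Allocate $(1-\varepsilon)n$ levels in proportion to $p_k^{1/3}|J_k|$, and tile each $J_k$ with scaled copies of the fixed quantizer. The contribution to $n^2(D_s,D_c)$ is asymptotically at most
$$
\frac{(1+\varepsilon)^3}{(1-\varepsilon)^2}\,\|p\|\,(d_s+\varepsilon,d_c+\varepsilon).
$$
The first component also bounds the contribution to each individual side distortion.

On $|x|>T$, repeat in all descriptions an optimal ordinary quantizer with $\lfloor\varepsilon n\rfloor$ levels. Under our moment condition, the least distortion with $m$ levels for a density $\tilde p$ is $(\|\tilde p\|/12+o(1))m^{-2}$ [19]. So the tail contributes asymptotically $(\int_{|x|>T}p^{1/3})^3/(12\varepsilon^2)$. Let $T\to\infty$ and then $\varepsilon\to0$, and take a diagonal sequence. ∎

## Appendix B: Proof of Proposition IV.1

We work on the circle $\mathbb R/n\mathbb Z$ with the heat kernel $\gamma(x)=\sum_ke^{-b(x-kn)^2}$. Its Fourier coefficients are nonzero, so convolution with $\gamma$ is injective.

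We use its variation diminishing property [20], [21]. If $\phi$ is a nonzero continuous function or a nonzero signed measure with finite support, then the number of zeros of $\gamma*\phi$, counted with multiplicity, is at most the number of cyclic sign changes of $\phi$. The count with multiplicity follows from the usual count of sign changes. Indeed, a slightly earlier heat profile near a zero of order $k$ is a rescaled Hermite polynomial to leading order, and so has $k$ sign changes.

Consider all $f=\gamma*\mu$, where $\mu\ge0$ has total mass $n$ and at most $n$ atoms. This class is compact and contains $f_b$. By uniform approximation, we may assume that $\Phi$ is smooth with $\Phi''>0$. Let $\mu$ minimize $\langle\Phi(f)\rangle$, and let $y_1,\dots,y_m$ be its distinct atoms in cyclic order.

Put $G=\gamma*\Phi'(f)$. Varying the masses and the positions gives a constant $\lambda$ such that
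$$
G(y_j)=\lambda,\qquad G'(y_j)=0\qquad\text{for all }j .
$$

Each difference $f(\cdot+\tau)-f$ comes from a measure with at most $2m$ atoms. Letting $\tau\to0$ shows that $f'$ has at most $2m$ sign changes. Hence $G'=\gamma*(\Phi''(f)f')$ has at most $2m$ zeros. It has one at each atom and, by Rolle's theorem, one in each gap. These are therefore all its zeros, and they are simple. It follows that $G-\lambda$ vanishes only at the atoms and does not change sign. We take $G\ge\lambda$; the other case is symmetric.

Let $\tau$ be the smallest gap, and suppose that $\mu$ is not invariant under translation by $\tau$. Then $\mu$ and its translate share an atom location, so their difference is nonzero and has at most $2m-1$ atoms. The number of cyclic sign changes is even, hence at most $2m-2$. Since $\Phi'$ is increasing, two applications of variation diminution show that
$$
\tilde G=G(\cdot+\tau)-G=\gamma*\big(\Phi'(f(\cdot+\tau))-\Phi'(f)\big)
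$$
has at most $2m-2$ zeros.

On the other hand, a gap $[y_j,y_{j+1}]$ of length $\tau$ gives a zero of $\tilde G$ of order at least two at $y_j$. A longer gap gives $\tilde G(y_j)>0>\tilde G(y_{j+1}-\tau)$. With $k$ longer gaps, we thus have $2k$ points of alternating strict sign and $m-k$ multiple zeros. Between consecutive points of opposite sign, the total multiplicity is odd. So there are at least $2k+2(m-k)=2m$ zeros, a contradiction.

Thus $\mu$ consists of $m$ equal and equally spaced masses. After a translation,
$$
f(nx/m)=\sqrt{\pi/b}\sum_ke^{-\pi^2k^2m^2/(bn^2)}e^{2\pi\mathrm ikx}.
$$
For $m=n$ this is $\theta_b$. For $m<n$, its convolution with a suitable Gaussian probability density is $\theta_b$. Jensen's inequality gives $\langle\Phi(f)\rangle\ge\langle\Phi(\theta_b)\rangle$. ∎

## Appendix C: Proof of Proposition IV.2

If $-\log-\Phi$ is convex, Proposition IV.1 gives
$$
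\langle\Phi(f_b)\rangle\le\langle\Phi(\theta_b)\rangle+\delta. \tag{19}
$$
Choose a $C^1$ function $\Phi$ that vanishes on the range of $\theta_b$ and has $\Phi''(v)=v^{-2}$ elsewhere. Then $\Phi\ge0$, and $\Phi(v)\ge c(1+v+|\log v|)$ outside $[A_-,A_+]$. This proves (7).

The left side of (8) is at most $2$, so we may assume $\delta\le1$.

*Step 1: removing clusters.* If an interval $[k,k+1)$, $k\in\mathbb Z$, contains $m>e^bA_+$ points, then $f_b\ge me^{-b}>A_+$ on it. Delete all points in such intervals. By (7), the remaining multiset $\tilde{\mathcal A}$ has density $r\ge1-C\delta$. Its Gaussian sum $\tilde f\le f_b$ is bounded by a constant $B\ge\max\theta_b$ that depends only on $b$.

Let $\Phi_1(v)=v^2$ for $v\le B$, continued by its tangent beyond $B$. Applying (19) to $\Phi_1/(2B^2)$ gives
$$
\langle\tilde f^2\rangle\le\langle\Phi_1(f_b)\rangle\le\langle\theta_b^2\rangle+C\delta .
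$$
For a function $h$, write
$$
\mathcal E_h(\tilde{\mathcal A})=\frac1n\sum_{y\in\tilde{\mathcal A}\cap[0,n)}\ \sum_{y'\in\tilde{\mathcal A}}h(y-y').
$$
With $\phi(x)=e^{-bx^2/2}$, we have $\langle\tilde f^2\rangle=\sqrt{\pi/(2b)}\,\mathcal E_\phi(\tilde{\mathcal A})$. Therefore
$$
\mathcal E_\phi(\tilde{\mathcal A})\le\mathcal E_\phi(\mathbb Z)+C\delta. \tag{20}
$$

*Step 2: an auxiliary function.* We construct an interpolant of the kind used in [17], with an explicit remainder. Let $e_1,e_2,\ldots$ be the sequence $1,1,4,4,9,9,\ldots$. Let $\xi_j$ be independent exponential variables of mean one. For $m\ge0$ and $v\ge0$, put
$$
F_m(x)=\prod_{j>m}\Big(1-\frac{x^2}{e_j}\Big),\qquad T_m=\sum_{j>m}\frac{\xi_j}{e_j},\qquad
R_m(v)=E\big[e^{-(b/2-T_m)v};\,T_m<b/2\big].
$$
Integrating over $\xi_m$ gives $(1-v/e_m)R_{m-1}(v)=R_m(v)-R_m(e_m)$. Set $v=x^2$, multiply by $F_m(x)$, and sum over $m$. Since $F_m\to1$ and $T_m\to0$, we obtain
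$$
\phi=\phi_0+h,\qquad \phi_0(x)=\Big(\frac{\sin\pi x}{\pi x}\Big)^2R_0(x^2),\qquad h=\sum_{m\ge1}R_m(e_m)F_m .
$$
The function $R_0$ is continuous, positive and at most one. Hence $\phi_0(x)\ge c(1-|x|)_+^2$ and $h(x)=O(x^{-2})$.

The product $\prod_{j>l}(1-x^2/j^2)$ is a positive multiple of $\int_{-1/2}^{1/2}\cos^{2l}(\pi z)e^{2\pi\mathrm ixz}dz$. Each $F_m$ is a product of two such functions. The coefficients $R_m(e_m)$ are nonnegative, and their sum is $h(0)\le1$. So the Fourier transform $\hat h$ is continuous, nonnegative, and zero outside $(-1,1)$. Poisson summation gives
$$
\mathcal E_h(\tilde{\mathcal A})=\frac1{n^2}\sum_{j\in\mathbb Z}\hat h(j/n)\Big|\sum_{y\in\tilde{\mathcal A}\cap[0,n)}e^{2\pi\mathrm ijy/n}\Big|^2\ge r^2\hat h(0)=r^2\mathcal E_h(\mathbb Z).
$$

*Step 3: the gaps.* Since $\mathcal E_{\phi_0}(\mathbb Z)=\phi_0(0)$ and $r\le1$, we get
$$
\mathcal E_\phi(\tilde{\mathcal A})\ge r^2\mathcal E_\phi(\mathbb Z)+\frac cn{\sum_j}'(1-g_j)_+^2 .
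$$
The sum runs over the gaps whose two endpoints were both retained. At most $C\delta n$ gaps are omitted. With (20), this gives $\frac1n\sum_j(1-g_j)_+^2\le C\delta$.

Finally, $\sum_jg_j=n$ implies $\sum_j|g_j-1|=2\sum_j(1-g_j)_+$. The Cauchy–Schwarz inequality proves (8). ∎

## Appendix D: Proof of Proposition IV.5

By (12), $\bar\delta=O((\log K)/K)$, and Theorem IV.4 applies.

Given $x$, choose $J$ uniformly and draw $Y_J,Y_J'$ independently from the $J$th factor of $Q_b(\cdot|x)$. Let $\Lambda_x$ be the law of $(Y_J-x,Y_J'-x)$.

For comparison, choose $\sigma$ uniformly in $[0,1)$. Given $\sigma$, draw $Z,Z'$ independently from $\sigma+\mathbb Z$, with probabilities proportional to $e^{-bz^2}$. By Step 1 in the proof of Theorem IV.4, together with part (b) of that theorem, $\Lambda_X$ converges weakly in probability to the law of $(Z,Z')$. The identities $\langle(\log\theta_b)''\rangle=0$ and $V=\psi''(b)$ give
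$$
E(Z-Z')^2=1/b,\qquad E(Z^2-Z'^2)^2=2V .
$$

*The function $I$.* We have $I(x)/K=2b^2\int(z-z')^2\,d\Lambda_x$. Truncating the integrand shows that $P(I(X)/K<2b-\varepsilon)\to0$ for every $\varepsilon>0$. Since $I\ge0$ and $\langle I\rangle=2bK$, it follows that $\langle|I-2bK|\rangle=o(K)$.

*Reduction of (15).* The function $F(v)=v_+e^{-v}$ has Fourier transform $(1+\mathrm i\tau)^{-2}$. Let $\varphi_i$ be the characteristic function of $b(Y_i-x)^2$. Fourier inversion gives
$$
\sum_t(s_t(x)+j)_+=e^j\sum_tQ_b(t|x)F(s_t(x)+j)\le e^j\omega(x),
$$
where
$$
\omega(x)=\frac1{2\pi}\int_{\mathbb R}\frac{\prod_i|\varphi_i(\tau)|}{1+\tau^2}\,d\tau\le\frac12 .
$$
We take $\omega_K=\langle\omega\rangle$. The estimates below use $|\varphi_i|\le\exp(-\frac12(1-|\varphi_i|^2))$, as in Esseen's treatment of concentration functions [22].

*A uniform bound.* The function $f_{i,b/2}$ is $\sqrt2$ times a Gaussian average of $f_{i,b}$. By Jensen's inequality and (7), $\langle(f_{i,b/2}-\sqrt2A_+)_+\rangle\le C\delta_i$. Hence $P(f_{i,b/2}(X)>2A_+)\le C\delta_i$.

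Choose $R$ with $2A_+e^{-bR^2/2}<A_-$. If $\mathcal A_i$ has no point within $R$ of $x$, then $f_{i,b}(x)\le e^{-bR^2/2}f_{i,b/2}(x)$. In that case either $f_{i,b}(x)<A_-$ or $f_{i,b/2}(x)>2A_+$.

Call $i$ *regular at $x$* if $f_{i,b}(x)\le A_+$ and $\mathcal A_i$ has a point within $R$ of each of $x$ and $x+3R$. By the above and (7), $i$ is irregular at $X$ with probability at most $C\delta_i$. So at least $K/2$ descriptions are regular, except on a set of probability $O((\log K)/K)$. That set contributes $o(K^{-1/2})$ to $\omega_K$.

For regular $i$, the variable $b(Y_i-x)^2$ has two atoms of mass at least $c$, at a distance $\Delta_i\in[3bR^2,16bR^2]$. Thus $|\varphi_i(\tau)|\le e^{-c(1-\cos\tau\Delta_i)}$. Outside the exceptional set, the arithmetic–geometric mean inequality bounds $\prod_i|\varphi_i(\tau)|$ by an average of functions $e^{-cK(1-\cos\tau\Delta_i)/2}$. Each of these has integral at most $C/\sqrt K$ over any unit interval. Hence, outside the exceptional set, $\sqrt K\,\omega(x)\le C$, and for $T\ge1$ the range $|\tau|>T$ contributes at most $C/T$ to $\sqrt K\,\omega(x)$.

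*The range $|\tau|\le T$.* We have $\prod_i|\varphi_i(\tau)|\le e^{-K\chi_x(\tau)/2}$, where
$$
\chi_x(\tau)=\int\big(1-\cos(\tau b(z^2-z'^2))\big)\,d\Lambda_x .
$$
By weak convergence, $\chi_X$ converges in probability, uniformly on $[-T,T]$, to $1-E\cos(\tau b(Z^2-Z'^2))$. This limit is positive for $\tau\ne0$, because the uniform offset gives $Z^2-Z'^2$ an absolutely continuous component. So for every $\tau_0>0$, the range $\tau_0\le|\tau|\le T$ contributes an exponentially small amount, with probability tending to one.

Now fix $\varepsilon\in(0,1)$. Truncate $(z^2-z'^2)^2$ to a large compact set and use $1-\cos v\sim v^2/2$. This gives $\tau_0>0$ such that, with probability tending to one,
$$
\chi_X(\tau)\ge(1-\varepsilon)b^2V\tau^2\qquad\text{for }|\tau|\le\tau_0 .
$$
Combining the three ranges, with probability tending to one,
$$
\sqrt K\,\omega(X)\le\big(2\pi(1-\varepsilon)b^2V\big)^{-1/2}+C/T+o(1).
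$$
The uniform bound allows us to take expectations. Letting $T\to\infty$ and $\varepsilon\to0$ completes the proof. ∎
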